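\documentclass[12pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\F}{\mathcal F}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1.} }
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Finite sample limits to the bias robustness of\\ scatter estimators at the normal model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The error bounds for the deepest scatter matrix are governed by its maximum bias, and it has been suggested that the variation gauge plays the same role for optimal estimators. We determine when this is so as the fraction of outliers approaches $1/2$. We consider normal data in dimension $p\ge2$, with known location and known contamination level, and measure bias by the extreme relative eigenvalues. Suppose that $k$ of the $n$ observations are outliers placed in the worst possible way, and put $h=n-2k$. If $h/n\to0$ and $(p-1)\log(n/h)/h\to\lambda<\infty$, the minimax bias over all estimators is asymptotically the gauge divided by the root $x\in(0,1]$ of $x-1-\log x=\lambda$. For every $h\ge p$ it equals $\sqrt{\log(en/h)}\,(\kappa n/h)^{h/(h-p+1)}$, with $\kappa$ between two positive absolute constants, whereas the gauge has exponent one. In contrast, for independent observations from an $\varepsilon$-contamination neighborhood, the gauge is asymptotically attained when $\varepsilon\to1/2$, $p/n\to0$ and $n(1-2\varepsilon)^2\to\infty$.
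\end{abstract}

\section{Introduction}

The maximum bias, which goes back to Huber (1964), records how far a fraction $\varepsilon$ of outliers can move an estimator. Its asymptotic version treats the estimator as a functional on a neighborhood of the model. Its finite sample version, used by Donoho and Huber (1983) to define the breakdown point, keeps the good observations fixed and takes the worst position of the remaining ones.

Several results describe how small these quantities can be: Donoho and Liu (1988) and He and Simpson (1993) bounded the asymptotic bias from below by the variation gauge, which measures how far apart two parameters can be when their neighborhoods meet; Martin and Zamar (1993) and Adrover (1998) found minimax bias M-estimators of scale and scatter; Davies (1987) showed that the finite sample breakdown point of an affine equivariant scatter estimator is at most $\lfloor(n-p+1)/2\rfloor/n$. The last result does not say how fast the bias grows before breakdown.

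Chen, Gao and Ren (2018) proved that the deepest scatter matrix has the minimax rate $\sqrt{p/n}+\varepsilon$ for small $\varepsilon$. Adrover and Ruiz (2025) derived its maximum bias and its breakdown point $1/3$ at the normal model with known location. They rewrote the error bound with the maximum bias in place of $\varepsilon$, and argued in their conclusions that optimal error bounds should be expressed through the variation gauge. This suggests a best possible form of their inequality: an estimator whose error, for small $p/n$, is of the size of the gauge at all levels $\varepsilon<1/2$.

We find how far that improvement can go, in the same model, with the same eigenvalue measure of bias, and with the contamination level known. Near $1/2$ the gauge is attained for independent observations if $p/n\to0$ and $n(1-2\varepsilon)^2\to\infty$. The depth inequalities, however, hold for the worst position of the outliers, and in that sense the improvement has a limit. With $k$ outliers, $h=n-2k\ge p$ and $h/n\to0$, the gauge is attained if and only if $(p-1)\log(n/h)/h\to0$. We obtain the exact loss when this quantity has a finite limit. For smaller $h$ the dimension changes the exponent of the bias. The lower bounds do not assume equivariance.

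The closest results we know are the following. For the normal mean with known spherical covariance, Peng and Neykov (2026) obtained the minimax squared error rate $p/h+\varepsilon^2\log(en/h)$ for all $k<n/2$, so that the dimension term and the gauge simply add. Their analysis and that of Chen, Sridharan and Steurer (2025) rest, as ours does, on the $h$ observations shared by two explanations of the data. Ozminkowski, Jiang and Neykov (2026) treated constrained covariance matrices under adversarial contamination with $\varepsilon<1/32$. Canonne et al.\ (2023) separated oblivious from sample dependent contamination in a testing problem. Our exponent comes from nearly singular subsamples. Wang (2014) bounded their singular values from below, and Shmalo (2026) found the exponential order of the smallest one among square submatrices.

Section 2 defines the two minimax problems and the gauge. Section 3 constructs the least favorable contamination, and Section 4 the matching estimator. Section 5 contains the main theorems, and Section 6 some final comments. All proofs are given in the Appendix.

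\section{Maximum bias in two contamination settings}

Throughout, $p\ge2$ and the central model is $N(0,\Sigma)$, with $\Sigma$ an unknown positive definite $p\times p$ matrix. An estimator is any Borel map from samples of size $n$ to positive definite matrices. It may depend on the contamination level. Explosion and implosion are measured together by
\[
b(\Gamma,\Sigma)=\max\{\lambda_{\max}(\Gamma\Sigma^{-1}),\,1/\lambda_{\min}(\Gamma\Sigma^{-1})\}
=\min\{t:\ t^{-1}\Sigma\preceq\Gamma\preceq t\Sigma\}.
\]
This measure is symmetric and affine invariant, and $b(\Gamma_1,\Gamma_3)\le b(\Gamma_1,\Gamma_2)\,b(\Gamma_2,\Gamma_3)$. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and put
\[
H(s)=2\Phi(s)-1,\qquad \psi(x)=x-1-\log x,\qquad \delta=\frac{1-2\varepsilon}{1-\varepsilon}.
\]
The symbol $\sim$ between two sequences means that their ratio tends to one.

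\subsection{The contamination neighborhood and the variation gauge}

Let the observations be independent with law $(1-\varepsilon)N(0,\Sigma)+\varepsilon Q$, where $\varepsilon<1/2$. Denote by $R_H=R_H(n,\varepsilon,p)$ the infimum of the numbers $t$ for which some estimator satisfies $P\{b(\hat\Gamma,\Sigma)>t\}\le1/4$ for all $\Sigma$ and $Q$.

The \emph{variation gauge} $v(\varepsilon)$ is the number $v\ge1$ for which $N(0,1)$ and $N(0,v^2)$ are at total variation distance $\varepsilon/(1-\varepsilon)$. The first assertion below is the argument of He and Simpson (1993).

\begin{lemma}\label{gauge}
It holds that $R_H\ge v(\varepsilon)$. Moreover, as $\varepsilon\to1/2$,
\[
v(\varepsilon)\sim\frac{2}{\sqrt\pi}\,\frac{\sqrt{\log(1/\delta)}}{\delta}\sim\frac{\sqrt{2\log(1/\delta)}}{H^{-1}(\delta)}.
\]
\end{lemma}

\subsection{The finite sample maximum bias}

For an integer $0\le k<n/2$ put
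\[
\varepsilon=k/n,\qquad m=n-k,\qquad h=n-2k,\qquad r=h-p+1 .
\]
Then $\delta=h/m$, which lies between $h/n$ and $2h/n$. Let $Z$ be a sample of size $m$ from $N(0,\Sigma)$. The finite sample maximum bias is
\[
B(\hat\Gamma,Z,\Sigma)=\sup_X\, b(\hat\Gamma(X),\Sigma),
\]
where $X$ consists of the points of $Z$ and $k$ arbitrary points, in any order. The \emph{minimax bias} $R=R(n,k,p)$ is the infimum of the numbers $t$ for which some estimator satisfies $P\{B(\hat\Gamma,Z,\Sigma)>t\}\le1/4$ for all $\Sigma$.

\begin{remark}
Let $D$ be the scatter depth, and let $P_Z$ and $P_X$ be the empirical distributions of $Z$ and $X$. The error bounds for the deepest matrix use the outliers only through
$(1-\varepsilon)D(\Gamma,P_Z)\le D(\Gamma,P_X)\le(1-\varepsilon)D(\Gamma,P_Z)+\varepsilon$.
These inequalities hold for every $X$, so the argument bounds $B$. Hence $R$ limits any improvement that keeps this uniformity in the outliers.
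\end{remark}

\section{Lower bounds for the maximum bias}

The construction has two steps. We first find $h$ good observations in a thin slab through the origin. We then add $k$ outliers which, together with those $h$ points, form a normal sample with very small variance across the slab. If the direction of the slab is fixed in advance, its probability must be at least about $\delta$, and we recover the gauge. If the direction may depend on the sample, the slab can be thinner. The difficulty is that the selected points must still have exactly the law that the second explanation requires.

Given $q\in(0,1)$ and a unit vector $u$, let $A_u=\{z:|u^\top z|\le H^{-1}(q)\}$. Let $\nu_u$ be the law $N(0,I)$ conditioned on $A_u$. We say that $q$ \emph{can be hidden} if one can define, on one probability space,
\begin{itemize}
\item a random unit vector $u$,
\item vectors $W_1,\dots,W_h$ which, given $u$, are independent with law $\nu_u$, and
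\item a sample $Z$ of size $m$ from $N(0,I)$, not necessarily independent of $u$,
\end{itemize}
so that $Z$ contains $W_1,\dots,W_h$ with probability at least $7/8$.

\begin{lemma}\label{glue}
Let $\delta\le1/50$ and let $L\ge1$ solve $L\varphi(L)=12\delta$. If $q\le H(1)$ can be hidden, then $R\ge L/H^{-1}(q)$.
\end{lemma}

Note that $L\sim\sqrt{2\log(1/\delta)}$ as $\delta\to0$. The next lemma is the main step. We plant a slab in a random direction and bound the second moment of the likelihood ratio. This is a standard device for spiked models; see Perry et al.\ (2018).

\begin{lemma}\label{hide}
There is an absolute constant $\delta_0\in(0,1/50]$ such that $q$ can be hidden in each of the following cases.
\begin{enumerate}
\item[(i)] $P\{\Bin(m,q)\ge h\}\ge7/8$. This holds if $q=12\delta<1$.
\item[(ii)] $q\le\delta\le\delta_0$, $\ h\sqrt\delta\le p-1<h$, and
\begin{equation}\label{cond}
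P\{\Bin(m,q)=h\}\ \ge\ \Big(\frac{e^{10}hq}{p-1}\Big)^{p-1}.
\end{equation}
\item[(iii)] $\delta\le\delta_0$, $h\le p-2$, and $q$ is small enough, depending on $m$.
\end{enumerate}
\end{lemma}

\section{Maximum bias of a midpoint estimator}

For a sample $x_1,\dots,x_n$ and a set of indices $J$, let $M_J=|J|^{-1}\sum_{i\in J}x_ix_i^\top$. As in the minimum covariance determinant method of Rousseeuw (1985), we examine subsamples. Instead of selecting one, we keep a family $\F$ of plausible index sets, all with $M_S$ positive definite. Put
\[
\Delta=\max_{S,S'\in\F}b(M_S,M_{S'}).
\]
Let $(S_1,S_2)$ be the first pair, in a fixed order, attaining this maximum, and write $\Gamma_i=M_{S_i}$. The \emph{midpoint estimator} is the geometric mean
\[
\hat\Gamma_{\F}=\Gamma_1^{1/2}\big(\Gamma_1^{-1/2}\Gamma_2\Gamma_1^{-1/2}\big)^{1/2}\Gamma_1^{1/2}.
\]
It satisfies $b(\hat\Gamma_{\F},\Gamma_i)=\sqrt\Delta$ for $i=1,2$. If $\F$ is empty we use $M_{\{1,\dots,n\}}$, or $I$ if that matrix is singular. Our families are invariant under nonsingular linear maps, so the estimator is equivariant under these maps on samples spanning $\mathbb R^p$.

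An arbitrary member of $\F$ is only guaranteed to be within $\Delta$ of the others, and we need $\sqrt\Delta$. The midpoint achieves this because plausible subsamples form at most two clusters. Fix $\eta\in(0,1/12]$ and $K\ge K_1\ge1$. Call $S$ \emph{regular} if $|S|\ge(1/2-\eta)n$ and, for every $J\subset S$ with $|J|\ge\eta n$, the matrix $M_J$ is positive definite and
\[
b(M_J,M_S)\le K,\qquad\text{with}\quad b(M_J,M_S)\le K_1\ \text{ if } |J|\ge(1/2-5\eta)n .
\]

\begin{lemma}\label{two}
Let $\F$ be a nonempty family of regular sets and let $S\in\F$. If $\Delta>K^4$, then $\min_{i}b(M_S,\Gamma_i)\le K_1^2$. In all cases,
$b(\hat\Gamma_{\F},M_S)\le\max\{K^6,K_1^2\sqrt\Delta\}$.
\end{lemma}

The next two lemmas describe the good observations. Let $S_0\subset\{1,\dots,n\}$ index $m$ independent $N(0,\Sigma)$ points.

\begin{lemma}\label{sub}
Let $p\le j\le m$, $d=j-p+1$ and $0<\alpha<1$. With probability at least $1-2\alpha$, every $J\subset S_0$ with $|J|\ge j$ satisfies $\ell^2\Sigma\preceq M_J\preceq U^2\Sigma$, where
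\[
\ell=\frac{d}{ej}\Big\{\alpha\Big(\frac{j}{em}\Big)^{j}\Big\}^{1/d},\qquad
U=2+\Big\{2\log\frac{em}{j}+\frac2j\log\frac1\alpha\Big\}^{1/2}.
\]
\end{lemma}

\begin{lemma}\label{reg}
(i) Let $\eta=1/12$, $p\le n/24$ and $m\ge n/2$. There is an absolute constant $K=K_1$ such that, with probability at least $7/8$, the set $S_0$ is regular and $b(M_{S_0},\Sigma)\le K$.

(ii) For every $K_1>1$ and every sufficiently small $\eta>0$ there is $K$ with the following property. If $p/n\to0$ and $|m/n-1/2|\le\eta$, then with probability tending to one $S_0$ is regular and $b(M_{S_0},\Sigma)\le K_1$.
\end{lemma}

\section{Minimax bias and the variation gauge}

Combining the two constructions gives bounds for all sample sizes.

\begin{theorem}\label{rate}
There are absolute constants $c,C>0$ such that, whenever $h\ge p\ge2$,
\[
\sqrt{\log\frac{en}{h}}\,\Big(\frac{cn}{h}\Big)^{h/(h-p+1)}\ \le\ R\ \le\ \sqrt{\log\frac{en}{h}}\,\Big(\frac{Cn}{h}\Big)^{h/(h-p+1)}.
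\]
The upper bound is attained by a midpoint estimator. If $1\le h\le p-2$ and $h\le cn$, then $R=\infty$.
\end{theorem}

By Lemma \ref{gauge}, the gauge is of order $(n/h)\sqrt{\log(en/h)}$, which corresponds to the exponent one. Theorem \ref{rate} determines $R$ up to an absolute factor when $h\ge2p$. For all $h\ge p$ it gives $\log R\sim(h/r)\log(n/h)$ as $h/n\to0$. In the range where $R$ departs from the gauge we can find the exact constant.

\begin{theorem}\label{exact}
Let $p\ge2$, $h/n\to0$ and $(p-1)\log(n/h)/h\to\lambda\in[0,\infty)$. Then
\[
\frac{R(n,k,p)}{v(k/n)}\ \longrightarrow\ \frac1{x_\lambda},
\]
where $x_\lambda$ is the root in $(0,1]$ of $x-1-\log x=\lambda$.
\end{theorem}

Table \ref{tab} shows that the loss is appreciable even for small $\lambda$.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}
\hline
$\lambda$ & 0 & 0.01 & 0.1 & 0.5 & 1 & 2 & 3\\
$1/x_\lambda$ & 1 & 1.16 & 1.62 & 3.31 & 6.31 & 19.1 & 53.6\\
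\hline
\end{tabular}
\caption{Limiting ratio of the minimax bias to the variation gauge}\label{tab}
\end{table}

\begin{corollary}\label{iff}
Let $h\ge p\ge2$ and $h/n\to0$. Then $R\sim v(k/n)$ if and only if $(p-1)\log(n/h)/h\to0$. The ratio $R/v(k/n)$ is bounded if and only if $(p-1)\log(n/h)/h$ is bounded.
\end{corollary}

No such condition is needed for independent observations. There we use one half of the sample to obtain two candidates and the other half to choose between them. Reducing to a short list of candidates is an idea from list-decodable estimation; see Charikar, Steinhardt and Valiant (2017).

\begin{theorem}\label{huber}
If $\varepsilon\to1/2$, $p/n\to0$ and $n(1-2\varepsilon)^2\to\infty$, then $R_H\sim v(\varepsilon)$. If $n(1-2\varepsilon)^2\le1/10$, then $R_H=\infty$.
\end{theorem}

\begin{remark}
Take $n$ even, $p=\lfloor n^{3/4}\rfloor$ and $h=2p$. The dispersion term $\sqrt{p/n}$ tends to zero. The gauge and $R_H$ are of order $n^{1/4}\sqrt{\log n}$, but $R$ is of order $n^{1/2}\sqrt{\log n}$. Thus no estimator has a finite sample maximum bias bounded by a constant times $v(\varepsilon)+\sqrt{p/n}$, although this level of contamination is below Davies' bound. With $h=2\lfloor p/4\rfloor$ and $n$ large, $R_H$ keeps the same order and $R$ is infinite.
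\end{remark}

\section{Concluding remarks}

At the normal model with known location, the variation gauge is the exact asymptotic benchmark near $\varepsilon=1/2$ for independent observations, under the sample size conditions of Theorem \ref{huber}. For the worst position of the outliers, dimension and contamination cannot be separated into a dispersion term and a bias term. Their interaction begins when $n-2k$ is of order $p\log\{n/(n-2k)\}$, which for small $p/n$ is well before the breakdown bound.

The constants in Theorem \ref{rate} are raised to the power $h/r$. Its bounds therefore do not match up to a fixed factor when $h/p\to1$, and its lower bound is informative only for small $h/n$. The lower bounds remain valid when the location is unknown, but we have proved the upper bounds only for known location. The estimators use the contamination level and an exhaustive search over subsamples.

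\appendix
\section*{Appendix}
\section{Proofs}

We use the following form of Chernoff's inequality. If $Y$ is a sum of independent Bernoulli and Poisson variables with $EY=\mu$, and $y\ge\mu$, then
\begin{equation}\label{chernoff}
P(Y\ge y)\le e^{-y\psi(\mu/y)}\le(e\mu/y)^y .
\end{equation}

\subsection{Proofs in Section 2}

\pf{Lemma \ref{gauge}}
The densities of $N(0,1)$ and $N(0,v^2)$ cross at $\pm z$, where $z^2=2v^2\log v/(v^2-1)$. The integral of their minimum is $H(z/v)+1-H(z)$. This is also the minimum of the same expression over $z>0$, so it decreases strictly from $1$ to $0$ as $v$ grows. It equals $\delta$ at $v=v(\varepsilon)$. As $v\to\infty$ we have $H(z/v)\sim2\sqrt{\log v}/(\sqrt\pi\,v)$ and $1-H(z)=O(1/(zv))$. Inverting, and using $H^{-1}(\delta)\sim\sqrt{\pi/2}\,\delta$, gives the expansion.

Let $f_1,f_2$ be the centered normal densities with covariances $\Sigma_1=I$ and $\Sigma_2=\mathrm{diag}(v^2,1,\dots,1)$, where $v=v(\varepsilon)$. The function $(1-\varepsilon)\max(f_1,f_2)$ has integral $(1-\varepsilon)(2-\delta)=1$, so it is a density in both neighborhoods. Since $b(\hat\Gamma,\Sigma_1)b(\hat\Gamma,\Sigma_2)\ge v^2$, one of the two factors is at least $v$ with probability at least $1/2$. \done

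\subsection{Proofs in Section 3}

By Chebyshev's inequality,
\begin{equation}\label{cheb}
P\{\Bin(m,12\delta)<h\}\le 12h/(11h)^2<1/8 .
\end{equation}

\pf{Lemma \ref{glue}}
Take $u$, $W_1,\dots,W_h$ and $Z$ as in the definition. Put $s=H^{-1}(q)\le1$, $\sigma=s/L$ and $\Sigma_u=I-(1-\sigma^2)uu^\top$. Since $q\ge2s\varphi(1)\ge s\varphi(0)$, the density of $\nu_u$ with respect to $N(0,\Sigma_u)$ is at most
\[
\sup_{|y|\le s}\frac{\varphi(y)/q}{\varphi(y/\sigma)/\sigma}\le\frac{\sigma\varphi(0)}{q\,\varphi(L)}\le\frac1{L\varphi(L)}=\frac1{12\delta}.
\]
Hence $N(0,\Sigma_u)$ is a mixture in which $\nu_u$ has weight $12\delta$. Draw $m$ independent component labels. Use $W_1,W_2,\dots$ at the first positions labelled $\nu_u$, up to $h$ of them, and fill the other positions with fresh draws from the appropriate components. Given $u$, the resulting $Z'$ is a sample from $N(0,\Sigma_u)$. By (\ref{cheb}), it contains all the $W_i$ with probability at least $7/8$.

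With probability at least $3/4$, therefore, $Z$ and $Z'$ share the points $W_1,\dots,W_h$. Adding to $Z$ the other $m-h=k$ points of $Z'$ gives a sample $X$ of size $n$ which contains both. On this event, for every estimator,
\[
B(\hat\Gamma,Z,I)\,B(\hat\Gamma,Z',\Sigma_u)\ge b(\hat\Gamma(X),I)\,b(\hat\Gamma(X),\Sigma_u)\ge\sigma^{-2}.
\]
So one of the two factors on the left is at least $1/\sigma$ with probability at least $3/8$. If it is the second, the same holds conditionally on some value of $u$. As $3/8>1/4$, we get $R\ge1/\sigma$. \done

\pf{Lemma \ref{hide}}
(i) Take $u$ fixed. The law $N(0,I)$ is a mixture in which $\nu_u$ has weight $q$, so the labelling in the preceding proof applies. The particular case is (\ref{cheb}).

For (ii) and (iii) we may assume $q\le1/4$. Put $a=p-1$ and $w=P\{\Bin(m,q)=h\}$. Let $P_0$ be the law of a standard normal sample of size $m$, and let $N_u$ be the number of its points in $A_u$. Take $u$ uniform on the sphere and then a sample from $P_0(\,\cdot\mid N_u=h)$. Given $u$, its $h$ points in $A_u$ are independent with law $\nu_u$.

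Let $\Pi$ be the marginal law of this sample. By maximal coupling, $q$ can be hidden if $\Pi$ is within total variation distance $1/8$ of $P_0$. For this it suffices that $\chi^2:=\int(d\Pi/dP_0)^2dP_0-1\le1/16$. With $u,u'$ independent and uniform,
\[
1+\chi^2=E\,G,\qquad G=w^{-2}P_0(N_u=N_{u'}=h)\le 1/w .
\]

\emph{Two slabs.} Write $q^2\gamma$ for the standard normal probability of $A_u\cap A_{u'}$, and put $V=\{1-(u^\top u')^2\}^{1/2}$. Then
\[
1\le\gamma\le\min(1/V,\,1/q).
\]
The lower bound is the inequality of \v Sid\'ak (1967), that two symmetric slabs are nonnegatively correlated. The bound $1/q$ is trivial. For the bound $1/V$, condition on the projection on $u$. The projection on $u'$ is then normal with standard deviation $V$, so $A_{u'}$ has conditional probability at most $H(H^{-1}(q)/V)$. This is at most $q/V$ by concavity of $H$.

The variable $V^2$ has law $\mathrm{Beta}(a/2,1/2)$. Its density is that of $\mathrm{Beta}(a/2,1)$ times an increasing function, so it is stochastically larger than the latter law. Hence $\xi=\log(1/V)$ satisfies
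\begin{equation}\label{cap}
P(\xi>y)\le e^{-ay},\qquad y\ge0 .
\end{equation}

\emph{A bound for $G$.} Let $J,J'$ be index sets of size $h$ with $|J\cap J'|=j$. The probability that they index exactly the points in $A_u$ and in $A_{u'}$ is
\[
(q^2\gamma)^j\{q(1-q\gamma)\}^{2(h-j)}(1-2q+q^2\gamma)^{m-2h+j}.
\]
Divided by $q^{2h}(1-q)^{2(m-h)}$, it becomes
\[
\gamma^j\Big(\frac{1-q\gamma}{1-q}\Big)^{2(h-j)}\Big(1+\frac{q^2(\gamma-1)}{(1-q)^2}\Big)^{m-2h+j}\le\gamma^j e^{2mq^2(\gamma-1)}.
\]
Now $G$ is the average of the left side over independent uniform $J,J'$. Under this average $E\binom jl\le\binom hl\delta^l$, and so $E\gamma^j=\sum_l(\gamma-1)^lE\binom jl\le(1-\delta+\delta\gamma)^h$. Thus
\begin{equation}\label{G}
G\le(1-\delta+\delta\gamma)^he^{2mq^2(\gamma-1)}=E_Y\gamma^{Y}\le E_Y e^{\xi Y}.
\end{equation}
Here $Y$ is the sum of a $\Bin(h,\delta)$ variable $Y_0$ and a Poisson variable with mean $2mq^2$, independent of each other and of $(u,u')$.

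(ii) Put $T=\log\{a/(hq)\}$, which is positive since $hq\le h\delta\le a\sqrt\delta$. We use (\ref{G}) when $\xi\le T$, and $G\le1/w$ otherwise. By (\ref{cap}), for each integer $j\ge0$,
\[
Ee^{j\min(\xi,T)}-1\le j\int_0^Te^{(j-a)y}dy\le
\begin{cases}
2j/a, & j\le a/2,\\
aT, & a/2<j\le a,\\
p\,e^{(j-a)T}, & j>a.
\end{cases}
\]
Therefore
\begin{equation}\label{chi}
\chi^2\le\frac{2EY}{a}+aT\,P(Y>a/2)+e^{-aT}\Big(p\,Ee^{TY}+\frac1w\Big).
\end{equation}

We have $EY\le3h\delta\le3a\sqrt\delta$. For small $\delta_0$, (\ref{chernoff}) then gives $P(Y>a/2)\le(17\sqrt\delta)^{a/2}$. By (\ref{cond}) and (\ref{chernoff}), $q^a\le w\le(eq/\delta)^h$. Hence
\[
T\le\log(1/q)\le(h/r)\log(e/\delta)\le p\log(e/\delta).
\]
As $ap\le3^a$, the first two terms of (\ref{chi}) add up to at most
\begin{equation}\label{small}
6\sqrt\delta+(13\delta^{1/4})^a\log(e/\delta).
\end{equation}
Choose $\delta_0$ so that this is at most $1/32$ for all $a\ge1$ and $\delta\le\delta_0$.

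For the last term put $x=q/\delta\le1$, so that $w\le e^{-h\psi(x)}$ by (\ref{chernoff}). Since $1/x\le e^{1+\psi(x)}$ and $\psi\ge0$,
\[
Ee^{TY}\le\Big(1+\frac{a}{hx}\Big)^he^{2ax}\le e^{h\psi(x)}\Big(1+\frac{ea}{h}\Big)^he^{2a}\le\frac{e^{5a}}{w}.
\]
As $p+1\le3^a$, the last term of (\ref{chi}) is at most $(3e^5hq/a)^a/w$. By (\ref{cond}) this is at most $(3e^{-5})^a<1/32$. Thus $\chi^2\le1/16$.

(iii) Now $Y_0\le h\le a-1$, and (\ref{cap}) gives $Ee^{j\xi}\le1+j/(a-j)$ for $j<a$. From the first inequality in (\ref{G}) and $q\gamma\le1$,
\[
1+\chi^2\le e^{2mq}Ee^{\xi Y_0}\le e^{2mq}\{1+2EY_0/a+aP(Y_0>a/2)\}.
\]
Since $EY_0\le a\delta$, the last two terms in braces are again bounded by (\ref{small}). So $1+\chi^2\le(33/32)e^{2mq}$, which is at most $17/16$ for small $q$. \done

\subsection{Proofs in Section 4}

\pf{Lemma \ref{two}}
If two regular sets share at least $\eta n$ indices, comparing both with their intersection shows that their matrices are within a factor $K^2$. Suppose that $\Delta>K^4$. Then $|S_1\cap S_2|<\eta n$, and $S$ cannot share $\eta n$ indices with each of $S_1$ and $S_2$. Say $|S\cap S_2|<\eta n$. Then
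\[
n\ge|S\cup S_1\cup S_2|\ge3(1/2-\eta)n-2\eta n-|S\cap S_1| .
\]
Hence $|S\cap S_1|\ge(1/2-5\eta)n$, so $b(M_S,\Gamma_1)\le K_1^2$ and $b(\hat\Gamma_{\F},M_S)\le K_1^2\sqrt\Delta$. If $\Delta\le K^4$, then $b(\hat\Gamma_{\F},M_S)\le\Delta^{3/2}\le K^6$. \done

\pf{Lemma \ref{sub}}
We may take $\Sigma=I$. The extreme singular values of a $j\times p$ standard normal matrix, $j\ge p\ge2$, satisfy for $y>0$
\begin{gather}
P\{s_{\min}\le yd/(e\sqrt j)\}\le y^d,\label{hmt}\\
P\{s_{\max}\ge\sqrt j+\sqrt p+y\}\le e^{-y^2/2},\qquad P\{s_{\min}\le\sqrt j-\sqrt p-y\}\le e^{-y^2/2}.\label{ds}
\end{gather}
See Halko, Martinsson and Tropp (2011, Proposition A.3) for (\ref{hmt}), and Davidson and Szarek (2001, Theorem II.13) for (\ref{ds}). There are at most $(em/j)^j$ subsets of size $j$. For each of them, apply (\ref{hmt}) and the first inequality in (\ref{ds}) with right side $\alpha(j/em)^j$, and take the union. For a larger $J$, the matrix $M_J$ is the average of the matrices of its subsets of size $j$. \done

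\pf{Lemma \ref{reg}}
Take $\Sigma=I$.

(i) Use Lemma \ref{sub} with $j=\lceil n/12\rceil$ and $\alpha=1/16$. Here $d\ge j/2$ and $m/j\le12$, so $1/\ell$ and $U$ are bounded by absolute constants. Any absolute upper bound $K$ for $(U/\ell)^2$ will do.

(ii) By (\ref{ds}), $b(M_{S_0},I)\to1$ in probability. Use Lemma \ref{sub} with $j=\lceil\eta n\rceil$ and $\alpha=e^{-j}$. Eventually $d\ge j/2$, and then
\[
\ell\ge\eta^2/(2e^5),\qquad U\le U_\eta:=2+\{2\log(e/\eta)+2\}^{1/2}.
\]
This provides $K$. Next let $J\subset S_0$ with $|J|\ge(1/2-5\eta)n$. The set $S_0\setminus J$ has at most $6\eta n$ elements. Enlarging it to size $j$ if necessary, we obtain for large $n$
\[
mM_{S_0}-6\eta nU_\eta^2I\ \preceq\ |J|M_J\ \preceq\ mM_{S_0}.
\]
Also $1\le m/|J|\le(1+2\eta)/(1-10\eta)$, and $\eta U_\eta^2\to0$ as $\eta\to0$. So, for small $\eta$, all such $J$ satisfy $b(M_J,M_{S_0})\le K_1$ with probability tending to one. \done

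\subsection{Proofs in Section 5}

In the upper bounds for $R$, the set $S_0$ indexes the points of $Z$. The events we use depend only on $Z$, so the resulting bounds hold for all positions of the outliers. By equivariance we may take $\Sigma=I$ there. We keep the notation $a=p-1$.

\pf{Theorem \ref{rate}}
\emph{Lower bound.} If $\delta>\delta_0$, then $n/h\le2/\delta_0$, and the claimed bound is at most $1$ for small $c$. So let $\delta\le\delta_0$, and put $q_0=(e^{13}\delta)^{h/r}$.

Suppose first that $q_0\le\delta$. Then $h\sqrt\delta\le a$. Indeed, otherwise $a/r\le2\sqrt\delta$ and $q_0\ge e^{13}\delta\cdot\delta^{2\sqrt\delta}\ge e^{11}\delta$. Moreover,
\[
P\{\Bin(m,q_0)=h\}\ge(q_0/\delta)^h(1-q_0)^m\ge(q_0/\delta)^he^{-2h}=e^{11h}q_0^a\ge(e^{10}hq_0/a)^a,
\]
because $(h/a)^a\le e^h$. So $q_0$ can be hidden by Lemma \ref{hide}(ii). If $q_0>\delta$, we use $12\delta$ and Lemma \ref{hide}(i) instead.

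In both cases some $q\le12\min(q_0,\delta)\le H(1)$ can be hidden, and $H^{-1}(q)\le q/(2\varphi(1))\le3q$. Lemma \ref{glue} gives $R\ge L/(36q_0)$. Here $L$ is at least an absolute multiple of $\sqrt{\log(en/h)}$, and $\delta\le2h/n$. As $h/r\ge1$, all constants can be absorbed in $c$.

If $h\le p-2$ and $h\le\delta_0n/2$, use Lemmas \ref{glue} and \ref{hide}(iii) and let $q\to0$. This gives $R=\infty$.

\emph{Upper bound.} Take $\ell$ and $U$ from Lemma \ref{sub} with $j=h$ and $\alpha=1/16$. Then $\ell\le1\le U\le5\sqrt{\log(en/h)}$. Since $eh/r\le e^{h/r}$,
\[
\theta:=U/\ell\le\sqrt{\log(en/h)}\,(80e^2n/h)^{h/r}.
\]
If $h\le n/24$, let $\omega$ be the constant $K$ of Lemma \ref{reg}(i). Otherwise let $\omega=\theta^2$. Let $\F$ consist of the sets $S$ of size $m$ such that $M_S$ is positive definite and
\[
(\ell^2/\omega)M_S\preceq M_J\preceq\omega U^2M_S\qquad\text{for all } J\subset S \text{ with } |J|=h .
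\]
When $h\le n/24$ we also require $S$ to be regular, with the parameters of Lemma \ref{reg}(i). That lemma applies because $p\le h$. With probability at least $3/4$ we have $b(M_{S_0},I)\le\omega$ and $S_0\in\F$.

Two members of $\F$ share at least $2m-n=h$ indices, so $\Delta\le\omega^2\theta^2$. If $h\le n/24$, Lemma \ref{two} gives $B\le K\max\{K^6,K^3\theta\}$. If $h>n/24$, then $B\le\omega\Delta^{3/2}\le\theta^{11}$, which is at most an absolute constant raised to the power $h/r$. Both bounds have the required form. \done

\pf{Theorem \ref{exact}}
The assumptions give $\delta\to0$, $a\log(1/\delta)/h\to\lambda$, $p/h\to0$ and $h\to\infty$. Write $v=v(k/n)$, and recall that $\psi$ is strictly decreasing on $(0,1]$.

\emph{Lower bound.} By Lemmas \ref{gauge} and \ref{glue}, $\liminf R/v\ge1/x$ whenever $q=x\delta$ can eventually be hidden. For fixed $x>1$ this holds by Lemma \ref{hide}(i) and Chebyshev's inequality, which settles the case $\lambda=0$.

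Let $\lambda>0$ and fix $x\in(x_\lambda,1)$. Then $h\sqrt\delta/a\to0$. From $\binom mh\ge(m-h)^h/h!$ and Stirling's formula,
\[
\log P\{\Bin(m,x\delta)=h\}\ge-h\{\psi(x)+o(1)\}.
\]
The logarithm of the right side of (\ref{cond}) is
\[
-a\log(1/\delta)+a\log(e^{10}xh/a)=-h\{\lambda+o(1)\}.
\]
As $\psi(x)<\lambda$, Lemma \ref{hide}(ii) eventually applies. Now let $x\downarrow x_\lambda$.

\emph{Upper bound.} Fix $x\in(0,x_\lambda)$ and $K_1>1$. Take $\eta$ so small that Lemma \ref{reg}(ii) applies, $x<1-2\eta$, and
\begin{equation}\label{margin}
(1-2\eta)\,\psi\big(x/(1-2\eta)\big)>\lambda .
\end{equation}
Put $L_0=(1+\eta)\sqrt{2\log(1/\delta)}$ and $s_0=H^{-1}(x\delta)$. We claim that, with probability tending to one, for every unit vector $u$,
\begin{enumerate}
\item[(a)] fewer than $\eta h$ good points have $|u^\top Z_i|>L_0$;
\item[(b)] fewer than $(1-\eta)h$ good points have $|u^\top Z_i|<(1-\eta)s_0$.
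\end{enumerate}
Assertion (a) follows from Lemma \ref{sub} with $j=\lceil\eta h\rceil$ and $\alpha=e^{-j}$, since eventually $j\ge p$ and $U\le L_0$.

For (b), put $\rho=\eta s_0/L_0$. The sphere has a $\rho$-net with at most $2p(1+2/\rho)^{p-1}$ points (Rudelson and Vershynin, 2009, Proposition 2.1). This bound equals $\exp\{(\lambda+o(1))h\}$. Suppose that (a) holds and (b) fails at $u$, and let $u_0$ be a net point within $\rho$ of $u$. By (a), fewer than $\eta h$ points have $|(u-u_0)^\top Z_i|>\eta s_0$. So at least $(1-2\eta)h$ points have $|u_0^\top Z_i|\le s_0$. For fixed $u_0$ the number of such points is binomial with mean $xh$. By (\ref{chernoff}) and (\ref{margin}), the union of these events over the net has probability tending to zero. This proves the claim.

Put $L_1=K_1L_0$ and $s_1=(1-\eta)s_0/K_1$. Let $\F$ consist of the regular sets $S$ of size $m$ with the following property: whenever $u^\top M_Su=1$, fewer than $\eta h$ points of $S$ have $|u^\top x_i|>L_1$, and fewer than $(1-\eta)h$ have $|u^\top x_i|<s_1$. By the claim and Lemma \ref{reg}(ii), with probability tending to one $b(M_{S_0},I)\le K_1$ and $S_0\in\F$.

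Let $S,S'\in\F$ and $u\ne0$. Since $|S\cap S'|\ge h$, some common index $i$ satisfies
\[
s_1(u^\top M_Su)^{1/2}\le|u^\top x_i|\le L_1(u^\top M_{S'}u)^{1/2}.
\]
Hence $\sqrt\Delta\le L_1/s_1$, and Lemma \ref{two} gives $B\le K_1\max\{K^6,K_1^2L_1/s_1\}$. By Lemma \ref{gauge},
\[
\limsup\frac Rv\le\frac{K_1^5(1+\eta)}{(1-\eta)x}.
\]
Let $\eta\downarrow0$, then $K_1\downarrow1$ and $x\uparrow x_\lambda$. \done

\pf{Corollary \ref{iff}}
Pass to a subsequence along which $a\log(n/h)/h$ has a limit $\lambda\in[0,\infty]$. If $\lambda<\infty$, Theorem \ref{exact} applies, and $x_\lambda=1$ only for $\lambda=0$. If $\lambda=\infty$, Theorem \ref{rate} and Lemma \ref{gauge} show that $R/v$ is eventually at least a constant times $(cn/h)^{a/h}$, which tends to infinity. \done

\pf{Theorem \ref{huber}}
The lower bound is Lemma \ref{gauge}. For the upper bound fix $K_1>1$, and take $\eta$ and $K$ as in Lemma \ref{reg}(ii). Let $\F$ be the family of all regular subsets of the first $\lfloor n/2\rfloor$ observations, regularity being defined with that sample size. The proportion of good points among them tends to $1/2$ in probability. Conditioning on the labels, we see that with probability tending to one their index set $S_0$ belongs to $\F$ and $b(M_{S_0},\Sigma)\le K_1$. We work on this event. Put
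\[
\omega=K_1^3,\qquad t=\omega\,v(\varepsilon)/(1-\eta).
\]

If $\Delta\le t^2$, we use $\hat\Gamma_{\F}$. By Lemma \ref{two}, its bias is at most $\omega t$ for large $n$.

If $\Delta>t^2$, then $\Delta>K^4$ for large $n$, and Lemma \ref{two} gives $\min_ib(\Gamma_i,\Sigma)\le\omega$. After relabelling there is a vector $u$ with $u^\top\Gamma_2u=1$ and $u^\top\Gamma_1u>t^2$. Put $L_2=\sqrt{2\log(1/\delta)}$ and $A=\{z:|u^\top z|\le L_2\sqrt\omega\}$. Let $P$ be the law of one observation. If $b(\Gamma_2,\Sigma)\le\omega$, then
\[
P(A)\ge(1-\varepsilon)H(L_2)=1-\varepsilon-o(\delta).
\]
If $b(\Gamma_1,\Sigma)\le\omega$, then $A$ has normal probability at most $H(\omega L_2/t)=(1-\eta+o(1))\delta$, by Lemma \ref{gauge}. Since $\varepsilon+(1-\varepsilon)\delta=1-\varepsilon$, in this case
\[
P(A)\le1-\varepsilon-(\eta/2-o(1))\delta .
\]
Choose $\Gamma_2$ if the frequency of $A$ in the second half of the sample is at least $1-\varepsilon-\eta\delta/4$, and $\Gamma_1$ otherwise. The second half is independent of $A$. By Chebyshev's inequality the choice is wrong with probability $O(1/(n\eta^2\delta^2))$, which tends to zero.

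All these bounds are uniform in $\Sigma$ and $Q$. Thus $\limsup R_H/v(\varepsilon)\le K_1^6/(1-\eta)$, and we let $\eta\downarrow0$ and $K_1\downarrow1$.

Finally let $n(1-2\varepsilon)^2\le1/10$, so that $\varepsilon\ge1/4$. Compare $(1-\varepsilon)N(0,I)+\varepsilon N(0,\tau^2I)$ with the mixture whose weights are interchanged. The $\chi^2$ divergence between the two laws of a component label is $(1-2\varepsilon)^2/\{\varepsilon(1-\varepsilon)\}\le6(1-2\varepsilon)^2$. So the two laws of the sample are at total variation distance at most $\frac12(e^{0.6}-1)^{1/2}<1/2$. As $b(\hat\Gamma,I)\,b(\hat\Gamma,\tau^2I)\ge\tau^2$, under one of them the bias is at least $\tau$ with probability greater than $1/4$. Since $\tau$ is arbitrary, $R_H=\infty$. \done

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Adrover, J. G. (1998). Minimax bias-robust estimation of the dispersion matrix of a multivariate distribution. \emph{Ann. Statist.} 26, 2301--2320.

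Adrover, J. G. and Ruiz, M. (2025). Bias robustness of depth estimators in multivariate settings. arXiv:2505.07383.

Canonne, C. L., Hopkins, S. B., Li, J., Liu, A. and Narayanan, S. (2023). The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. arXiv:2307.10273.

Charikar, M., Steinhardt, J. and Valiant, G. (2017). Learning from untrusted data. \emph{Proc. STOC}, 47--60.

Chen, H., Sridharan, D. N. and Steurer, D. (2025). Outlier-robust mean estimation near the breakdown point via sum-of-squares. \emph{Proc. SODA}, 3277--3309.

Chen, M., Gao, C. and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. \emph{Ann. Statist.} 46, 1932--1960.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol. I, 317--366. North-Holland.

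Davies, P. L. (1987). Asymptotic behaviour of S-estimates of multivariate location parameters and dispersion matrices. \emph{Ann. Statist.} 15, 1269--1292.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.

Donoho, D. L. and Liu, R. C. (1988). The ``automatic'' robustness of minimum distance functionals. \emph{Ann. Statist.} 16, 552--586.

Halko, N., Martinsson, P. G. and Tropp, J. A. (2011). Finding structure with randomness. \emph{SIAM Rev.} 53, 217--288.

He, X. and Simpson, D. G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \emph{Ann. Statist.} 21, 314--337.

Huber, P. J. (1964). Robust estimation of a location parameter. \emph{Ann. Math. Statist.} 35, 73--101.

Martin, R. D. and Zamar, R. H. (1993). Bias robust estimation of scale. \emph{Ann. Statist.} 21, 991--1017.

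Ozminkowski, S., Jiang, H. and Neykov, M. (2026). Statistical guarantees for covariance estimation with adversarial corruption under constraints. arXiv:2610.10840.

Peng, T. and Neykov, M. (2026). Minimax rates for robust Gaussian mean estimation near the breakdown point under constraints. arXiv:2610.36283.

Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I: spiked random matrix models. \emph{Ann. Statist.} 46, 2416--2451.

Rousseeuw, P. J. (1985). Multivariate estimation with high breakdown point. In \emph{Mathematical Statistics and Applications}, Vol. B, 283--297. Reidel.

Rudelson, M. and Vershynin, R. (2009). Smallest singular value of a random rectangular matrix. \emph{Comm. Pure Appl. Math.} 62, 1707--1739.

Shmalo, Y. (2026). Extreme least singular values of Gaussian row submatrices and a phase retrieval stability problem. arXiv:2607.06249.

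\v Sid\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

Wang, Y. (2014). Random matrices and erasure robust frames. arXiv:1403.5969.

\endgroup
\end{document}
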